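# Global Decompositions into Differences of Tangentially Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a locally Lipschitz function that is a difference of two tangentially convex (DTC) functions at each point admits one decomposition valid at all points. The answer is yes on the line and no in every higher dimension. More precisely, suppose that the nondifferentiability points of $f$ are covered by countably many strata along which the directional derivative is strict, and that the kinks on the $i$th stratum have size at most $\kappa_i$. If $\sum\kappa_i^2<\infty$, we construct a global decomposition $f=g-h$ with $\operatorname{Lip}(g+h)\le(\sum\kappa_i^2)^{1/2}+\varepsilon$. In dimension at least two, this bound is optimal for every such sequence. Whenever the series diverges, some Lipschitz function of this kind is DTC on no open set, although at every point either it or its negative is tangentially convex. A sharp bound for robust objective functions with semialgebraic data follows.

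**Keywords** Nonsmooth optimization · Tangential convexity · Quasidifferentiability · Control function

**Mathematics Subject Classification** 49J52 · 26B25 · 90C26

## 1 Introduction

Worst-case models lead to objective functions that are neither smooth nor convex, and a standard way to handle such a function is to write it as a difference of two better ones. A typical problem is

$$\min_{x\in S}\ \psi(x),\qquad \psi(x):=\max_{v\in V}\big(g(x,v)-h(x,v)\big),\tag{RP}$$

where $S\subseteq\mathbb R^n$ is closed and $V$ is compact.

In DC programming the two components are convex. Mashkoorzadeh, Movahedian and Nobakhtian [8] replaced convexity by tangential convexity, that is, convexity of the directional derivative. Mashkoorzadeh and Movahedian [7] then studied (RP) for data that are locally Lipschitz and tangentially convex at every point. Two notions appear in this setting. Optimality conditions use a decomposition at one point, which exists exactly when the function is quasidifferentiable there in the sense of Demyanov and Rubinov [3] (see [12] for a recent account). The standing assumptions of [7], in contrast, provide one decomposition for all points. The purpose of this paper is to compare the two notions.

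> *If a locally Lipschitz function is DTC at each point, is it a difference of two functions that are tangentially convex everywhere? If so, how large must their Lipschitz constants be?*

To our knowledge, this question has not been considered. Its closest relative is Hartman's theorem [5] that a locally DC function on $\mathbb R^n$ is DC. That theorem starts from decompositions on neighbourhoods, whereas here only directional derivatives are given. Nekvinda and Zajíček [10] covered the kinks of a directionally differentiable Lipschitz function by Lipschitz hypersurfaces. Zajíček [16] and Pavlica [13] described the nondifferentiability sets of convex functions. These results concern the location of the kinks, while our question also involves their shape and size. We obtain the following answers.

1. If the kinks lie on countably many strata and have size at most $\kappa_i$ on the $i$th one, a global decomposition costs at most $(\sum\kappa_i^2)^{1/2}$ (Theorem 1).
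2. For $n\ge2$ this bound is exact. For every sequence with $\sum\kappa_i^2=\infty$, a decomposition can fail to exist on every open set, even if discontinuous components are allowed (Theorem 2).
3. On the line a decomposition always exists, and its cost equals the supremum of the kink sizes (Theorem 3). For (RP) with semialgebraic data, the cost is at most $\sqrt n$ times that supremum, and this factor is optimal (Theorem 4 and Example 2).

The strata need not be manifolds. They may cross or accumulate on one another, and their union may be dense. No result of [7] or [8] is used in the proofs.

Section 2 sets up the definitions and tools. Section 3 constructs the decomposition, and Section 4 proves the matching lower bounds. Section 5 treats the two special classes of objective functions.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $d_F$ for the distance to $F$ (with $d_\emptyset=+\infty$), and $\operatorname{Lip}u$ for the least Lipschitz constant of $u$. Smooth means $C^\infty$. Continuous positively homogeneous functions carry the norm $|q|_\infty:=\max_{\mathbb B}|q|$. A set is *locally closed* if it is the intersection of an open set and a closed set.

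The letter $f$ always denotes a locally Lipschitz function on $\mathbb R^n$ for which

$$f'(x;d):=\lim_{t\downarrow0}\frac{f(x+td)-f(x)}{t}$$

exists for all $x$ and $d$. For a locally Lipschitz function this limit is uniform in $d\in\mathbb B$, so $f(x+d)=f(x)+f'(x;d)+o(\|d\|)$.

The first notion goes back to Pshenichnyi [14], and its name to Lemaréchal [6].

**Definition 1.** A real function $u$ is *tangentially convex at $x$* if $u'(x;\cdot)$ exists and is finite and sublinear. It is *tangentially convex on* an open set if this holds at every point of the set. We call $f$ *DTC at $x$* (respectively, *on $U$*) if $f=g-h$ with $g,h$ tangentially convex at $x$ (respectively, on $U$). No continuity of $g$ or $h$ is required.

As Veselý and Zajíček [15] do for DC functions, we encode a decomposition by the single function $g+h$.

**Definition 2.** A function $u$ *controls $f$ at $x$* if $u+f$ and $u-f$ are tangentially convex at $x$. A sublinear function $q$ *controls* $f'(x;\cdot)$ if both $q+f'(x;\cdot)$ and $q-f'(x;\cdot)$ are sublinear. The *kink size* of $f$ at $x$ and the *cost* of $f$ are

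$$\kappa_f(x):=\inf\{\operatorname{Lip}q\mid q\text{ controls }f'(x;\cdot)\},$$
$$c(f):=\inf\{\operatorname{Lip}u\mid u\text{ controls }f\text{ at every point}\}.$$

Thus $u$ controls $f$ at $x$ exactly when $u'(x;\cdot)$ exists and controls $f'(x;\cdot)$. Controls and decompositions correspond through $u=g+h$, $g=(u+f)/2$ and $h=(u-f)/2$. In particular, $f$ is DTC at $x$ if and only if $\kappa_f(x)<\infty$. The first infimum is then attained, by the Arzelà–Ascoli theorem. Clearly $c(f)\ge\sup\kappa_f$.

The controls of $f'(x;\cdot)$ form a convex set that is stable under adding sublinear functions. Each of them satisfies

$$q(d)+q(-d)\ge|f'(x;d)+f'(x;-d)|.\tag{1}$$

We say that $f$ has a *fold of size $|c|$* at $x$ if $f'(x;d)=\langle a,d\rangle+c|\langle\nu,d\rangle|$ with $\|\nu\|=1$, where $c=0$ is allowed. In that case $f$ or $-f$ is tangentially convex at $x$, and $\kappa_f(x)=|c|$ by (1).

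The next definition describes the sets by which kinks will be covered.

**Definition 3.** The function $f$ is *strict along $P$* at $x\in P$ if

$$\lim_{y\to x,\ y\in P,\ t\downarrow0}\frac{f(y+td)-f(y)}{t}=f'(x;d)\qquad\text{for all }d.\tag{2}$$

A *stratum* of $f$ is a locally closed set $P$ such that (2) holds at every $x\in P$. Given a sequence $\kappa=(\kappa_i)_{i\ge1}$ of nonnegative numbers, $f$ is *of type $\kappa$* if its nondifferentiability points are covered by strata $P_1,P_2,\dots$, possibly empty, with $\kappa_f\le\kappa_i$ on $P_i$. We put $\|\kappa\|_2:=(\sum\kappa_i^2)^{1/2}$.

For instance, every singleton is a stratum, and the zero set of a $C^1$ function $\varphi$ is a stratum of $|\varphi|$. Locally closed subsets of strata are strata.

Put

$$L_x:=\{\tau\mid f'(x;d+\tau)=f'(x;d)+f'(x;\tau)\text{ for all }d\}.$$

This is a subspace on which $f'(x;\cdot)$ is linear. Let $\pi_x$ be the orthogonal projection onto $L_x^\perp$. The following lemma shows that $L_x$ serves as a tangent space for a stratum.

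**Lemma 1.** *Let $P$ be a stratum and $x\in P$. All points below are taken in $P$.*

*(i) The map $y\mapsto f'(y;\cdot)$ is continuous on $P$.*

*(ii) One has $\dim L_y\le\dim L_x$ for $y$ near $x$. If $y_m\to x$ and $\dim L_{y_m}\ge\dim L_x$, then $\pi_{y_m}\to\pi_x$.*

*(iii) If $y_m\ne y_m'$ both tend to $x$ and $(y_m'-y_m)/\|y_m'-y_m\|\to\tau$, then $\tau\in L_x$.*

*Proof.* Letting $t\downarrow0$ first in (2) gives $f'(y;d)\to f'(x;d)$. These functions have a common Lipschitz constant, so (i) follows. Hence $y\mapsto L_y$ has closed graph on $P$. Every cluster point of $(L_{y_m})$ is therefore a subspace of $L_x$, which gives (ii).

For (iii), put $t_m=\|y_m'-y_m\|$ and divide the identity

$$f(y_m'+t_md)-f(y_m)=[f(y_m'+t_md)-f(y_m')]+[f(y_m')-f(y_m)]$$

by $t_m$. By (2) and the Lipschitz property, the limit is $f'(x;\tau+d)=f'(x;d)+f'(x;\tau)$. ∎

**Remark 1.** Four elementary facts will be used repeatedly.

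- **(F1)** For $r,\delta>0$ there is a smooth $\chi:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[r,\infty)$, with $t|\chi'(t)|\le\delta$. This holds because $\int_0^r dt/t=\infty$. We call $\chi$ an *$(r,\delta)$-cutoff*.
- **(F2)** Let $\varphi$ be $M$-Lipschitz on an open convex set $W$, and let $F\subseteq W$ be relatively closed. Suppose that $u$ is locally $M$-Lipschitz on $W\setminus F$ and that $|u-\varphi|\le Cd_F^{\,s}$ with $s\in\{1,2\}$. Then $u$ is $M$-Lipschitz on $W$, as one sees by cutting a segment at its first and last points in $F$. If $s=2$, then $u$ and $\varphi$ have the same directional derivatives at points of $F$.
- **(F3)** A convergent series of directionally differentiable functions with summable Lipschitz constants can be differentiated term by term in every direction.
- **(F4)** If $u:\mathbb R\to\mathbb R$ has finite one-sided derivatives everywhere and $t>0$, then $\{x\mid|u'(x;1)+u'(x;-1)|\ge t\}$ is a countable $G_\delta$ set. It is countable because each of its points is a strict local extremum of $u(x)-sx$ for some rational $s$. It is $G_\delta$ because the function defining it is a pointwise limit of continuous functions.

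Given $E\subseteq\mathbb R^n$, call a function on an open set $U$ *$E$-admissible* if it is tangentially convex on $U$ and controls $f$ at each point of $E\cap U$. The last lemma of this section is the usual patching argument for Lipschitz approximation (cf. [2]).

**Lemma 2.** *Let $\varphi$ be continuous on an open set $U$. Suppose that every point of $U$ has a neighbourhood on which $\varphi$ is a uniform limit of $M$-Lipschitz $E$-admissible functions. Then, for each $\varepsilon>0$ and each continuous $\eta:U\to(0,\infty)$, there is a locally $(M+\varepsilon)$-Lipschitz $E$-admissible function $u$ on $U$ with $|u-\varphi|\le\eta$.*

*The same holds with "smooth" in place of "$E$-admissible". In that case the hypothesis holds for every locally $M$-Lipschitz $\varphi$.*

*Proof.* Take a locally finite smooth partition of unity $(\rho_j)_{j\ge1}$ with compact supports in such neighbourhoods. Choose approximations $u_j$ with $|u_j-\varphi|\le\eta$ and $|u_j-\varphi|\,\|\nabla\rho_j\|\le2^{-j}\varepsilon$ on $\operatorname{supp}\rho_j$. Since $\sum\nabla\rho_j=0$, the function $u=\sum\rho_ju_j$ satisfies

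$$u'(x;d)=\sum_j\rho_j(x)u_j'(x;d)+\sum_j(u_j(x)-\varphi(x))\langle\nabla\rho_j(x),d\rangle.$$

This is a convex combination of the $u_j'(x;\cdot)$ plus a linear function of norm at most $\varepsilon$, which proves the assertion. In the smooth case, local approximations are obtained by mollification. ∎

## 3 Control Function

We now build a control function one stratum at a time. Near a stratum, we keep the derivative of the current function in the directions of $L_x$ and replace it in the orthogonal directions. For this reason the squares of the Lipschitz constants add.

The first lemma selects controls along a stratum by Tikhonov regularization.

**Lemma 3.** *Let $P$ be a stratum on which $\kappa_f\le K<\infty$, and let $\mathcal S$ be the set of $K$-Lipschitz sublinear functions. There are continuous maps $P\ni x\mapsto q_{m,x}\in\mathcal S$, $m\ge1$, such that, for every $x\in P$, the sequence $(q_{m,x})$ converges to some $q_x\in\mathcal S$ that controls $f'(x;\cdot)$.*

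*Proof.* The set $\mathcal S$ is compact and convex. On $P\times\mathcal S$ define

$$\Theta(x,q):=\max_{a,b\in\mathbb B}\Big(|f'(x;a)+f'(x;b)-f'(x;a+b)|-q(a)-q(b)+q(a+b)\Big).$$

This function is nonnegative, convex in $q$, and continuous by Lemma 1(i). It vanishes exactly when $q$ controls $f'(x;\cdot)$.

Let $q_{m,x}$ minimize $\int_{\mathbb B}q^2+m\Theta(x,q)$ over $\mathcal S$. The minimizer is unique by strict convexity, so it is continuous in $x$ by compactness. Let $q_x$ be the unique minimizer of $\int_{\mathbb B}q^2$ over the nonempty compact convex set $\{q\in\mathcal S\mid\Theta(x,q)=0\}$. Then

$$\int_{\mathbb B}q_{m,x}^2+m\Theta(x,q_{m,x})\le\int_{\mathbb B}q_x^2.$$

Hence every cluster point of $(q_{m,x})_m$ equals $q_x$. ∎

The next lemma is the main step. It uses a variant of McShane's extension formula [9]. Passing between continuous approximations according to the distance from a closed set is in the spirit of the extension theorem of Aversa, Laczkovich and Preiss [1].

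**Lemma 4.** *Let $\varphi$ be smooth and $M$-Lipschitz on an open ball $W$, and let $P\subseteq W$ be a nonempty compact stratum on which $\kappa_f\le K$. Put $N=(M^2+K^2)^{1/2}$. For every $\varepsilon>0$ there is an $(N+\varepsilon)$-Lipschitz function $u$ on $W$ that is smooth on $W\setminus P$, controls $f$ at each point of $P$, and satisfies $|u-\varphi|\le\varepsilon$.*

*Proof.* Fix $\delta\in(0,1)$, put $C=2N+1$, and take $q_{m,x}$ and $q_x$ from Lemma 3.

*Step 1: the derivative to be realized.* For $x\in P$ and $q\in\mathcal S$ put

$$p[x,q](d):=\langle\nabla\varphi(x),d-\pi_xd\rangle+q(\pi_xd),\qquad p_x:=p[x,q_x].$$

These functions are sublinear. They are $N$-Lipschitz by the Cauchy–Schwarz inequality, since $d-\pi_xd$ and $\pi_xd$ are orthogonal. Moreover,

$$f'(x;d)=f'(x;\pi_xd)+f'(x;d-\pi_xd),$$

and the last term is linear in $d$. Hence $p_x$ controls $f'(x;\cdot)$.

*Step 2: approximate realizations.* Fix $m\ge1$. By Lemmas 1 and 3, each $a\in P$ is the centre of an open ball $B\subseteq W$ of radius less than $1/m$ such that, for all $y,y'\in P\cap B$,

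$$\dim L_y\le\dim L_a,\qquad|q_{m,y}-q_{m,a}|_\infty\le1/m,\tag{3}$$

$$\big|\varphi(y')-\varphi(y)-p[a,q_{m,a}](y'-y)\big|\le\tfrac\delta m\|y'-y\|.\tag{4}$$

For (4) we use that $\varphi$ is $C^1$ and that $\|\pi_a(y'-y)\|=o(\|y'-y\|)$ as $y,y'\to a$ in $P$.

Cover $P$ by finitely many such balls $B_j$, with centres $a_j$. Put $p^j=p[a_j,q_{m,a_j}]$ and

$$w_j(z):=\inf_{y'\in P\cap B_j}\Big(\varphi(y')+p^j(z-y')+\tfrac\delta m\|z-y'\|\Big).$$

For $y\in P\cap B_j$ and every $z$, we have

$$|w_j(z)-\varphi(y)-p^j(z-y)|\le\tfrac\delta m\|z-y\|.\tag{5}$$

The upper bound for $w_j(z)$ follows by taking $y'=y$. For the lower bound, (4) shows that the expression in the infimum is at least

$$\varphi(y)+p^j(y'-y)+p^j(z-y')+\tfrac\delta m\big(\|z-y'\|-\|y'-y\|\big),$$

and we apply the subadditivity of $p^j$ and the triangle inequality. In particular, $w_j$ is finite and $(N+\delta)$-Lipschitz.

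Choose smooth functions $\rho_j\ge0$, compactly supported in $B_j$, with sum $1$ near $P$. Put $u_m=\sum_j\rho_jw_j$. Take $R_m\in(0,\delta)$, decreasing in $m$, such that $\sum\rho_j=1$ on $\{d_P<R_m\}$ and the $R_m$-neighbourhood of $\operatorname{supp}\rho_j$ lies in $B_j$ for every $j$.

If $z\in\operatorname{supp}\rho_j$ and $d_P(z)<R_m$, apply (5) with $y$ a point of $P$ nearest to $z$. This gives $|w_j(z)-\varphi(z)|\le Cd_P(z)$. Near $P$ we also have $\nabla u_m=\sum\rho_j\nabla w_j+\sum(w_j-\varphi)\nabla\rho_j$ almost everywhere. After decreasing $R_m$, we obtain

$$|u_m-\varphi|\le Cd_P\quad\text{and}\quad\|\nabla u_m\|\le N+2\delta\ \text{a.e.}\qquad\text{on }\{d_P<R_m\}.\tag{6}$$

Averaging (5) with the weights $\rho_j(z)$ gives, for $y\in P$ and $\|z-y\|<R_m$,

$$|u_m(z)-\varphi(y)-p_y(z-y)|\le\gamma_m(y)\|z-y\|,\tag{7}$$

where $\gamma_m(y):=\delta/m+\max\{|p^j-p_y|_\infty\mid y\in B_j\}$.

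For fixed $y$ we have $\gamma_m(y)\to0$. Indeed, let $a^{(m)}$ be the centre of any ball of the $m$th cover that contains $y$. Then $a^{(m)}\to y$. By (3) and Lemma 1(ii), $\pi_{a^{(m)}}\to\pi_y$ and $q_{m,a^{(m)}}\to q_y$.

*Step 3: joining the approximations.* Choose inductively $0<r_m\le R_m/(2m)$ and $(r_m,\delta)$-cutoffs $\chi_m$, with $r_{m+1}$ so small that $\chi_m=1$ on $[0,r_{m+1}]$. Put $u_0=\varphi$. Define $u=\varphi$ on $P$ and

$$u:=\varphi+\sum_{m\ge1}\chi_m(d_P)\,(u_m-u_{m-1})\qquad\text{on }W\setminus P.$$

The sum is locally finite. We have $u=\varphi$ where $d_P\ge r_1$, and

$$u=\chi_m(d_P)u_m+(1-\chi_m(d_P))u_{m-1}\qquad\text{where }r_{m+1}\le d_P\le r_m.\tag{8}$$

By (6) and (F1), $|u-\varphi|\le C\min\{d_P,\delta\}$, and $\|\nabla u\|\le N+(2C+2)\delta$ almost everywhere off $P$. By (F2), $u$ is Lipschitz on $W$ with this constant.

*Step 4: the derivative on $P$.* We claim that $u'(y;d)=p_y(d)$ for $y\in P$ and $\|d\|=1$. Let $t_l\downarrow0$ and $z_l=y+t_ld$. After passing to a subsequence, one of two cases occurs.

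Suppose that $d_P(z_l)/t_l\to0$. Lemma 1(iii), applied to $y$ and to points of $P$ nearest to $z_l$, gives $d\in L_y$. Since $u(z_l)-\varphi(z_l)=o(t_l)$, the difference quotients of $u$ tend to $\langle\nabla\varphi(y),d\rangle=p_y(d)$.

Suppose instead that $d_P(z_l)\ge\theta t_l$ for some $\theta>0$. Choose $m=m(l)$ with $r_{m+1}\le d_P(z_l)\le r_m$. Then $m\to\infty$, and eventually $t_l\le R_m/(2m\theta)<R_m\le R_{m-1}$. Thus (7) applies to both $u_m$ and $u_{m-1}$, and (8) shows that the quotients again tend to $p_y(d)$.

Finally, use Lemma 2 to replace $u$ on $W\setminus P$ by a smooth function, with error at most $\min\{\delta,d_P^2\}$ and with the local Lipschitz constant increased by at most $\delta$. By (F2), the derivatives on $P$ are unchanged and the Lipschitz constant on $W$ is at most $N+(2C+3)\delta$. It remains to take $\delta$ small. ∎

The following proposition handles finitely many strata in arbitrary relative position.

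**Proposition 1.** *Let $P_1,\dots,P_k$ be strata with $\kappa_f\le\kappa_i$ on $P_i$, and let $E$ be their union. Let $\varphi$ be smooth on an open set $U$, with $\|\nabla\varphi\|\le M$, and put*

$$N=(M^2+\kappa_1^2+\dots+\kappa_k^2)^{1/2}.$$

*For each $\varepsilon>0$ and each continuous $\eta:U\to(0,\infty)$, there is a locally $(N+\varepsilon)$-Lipschitz $E$-admissible function $u$ on $U$ with $|u-\varphi|\le\eta$.*

*Proof.* We use induction on $k$. For $k=0$ take $u=\varphi$.

Let $x\in U\cap P_i$. Since $P_i$ is locally closed, there are open balls $B,W$ centred at $x$ such that $\operatorname{cl}B\subseteq W\subseteq U$ and $P:=P_i\cap\operatorname{cl}B$ is compact. Apply Lemma 4 with tolerance $\delta\le\varepsilon/4$, and call the result $\varphi_1$. It is smooth on $B\setminus P$.

Apply the induction hypothesis on $B\setminus P$ to $\varphi_1$ and the other $k-1$ strata, with tolerance $\delta$ and error function $\min\{\delta,d_P^2\}$. Extend the result by $\varphi_1$ on $P\cap B$. By (F2), we obtain an $E$-admissible function on $B$ that is $(N+2\delta)$-Lipschitz and lies within $2\delta$ of $\varphi$. Letting $\delta\downarrow0$ shows that $\varphi$ is a uniform limit on $B$ of $(N+\varepsilon/2)$-Lipschitz $E$-admissible functions.

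Let $\Omega$ be the union of these balls over all $x\in E\cap U$. Apply Lemma 2 on $\Omega$, with tolerance $\varepsilon/2$ and error function $\min\{\eta,d_{\mathbb R^n\setminus\Omega}^2\}$. Extend the result by $\varphi$ on $U\setminus\Omega$. By (F2), the extension is locally $(N+\varepsilon)$-Lipschitz, and it is differentiable at the points of $U\setminus\Omega$. Since $E\cap U\subseteq\Omega$, it is $E$-admissible. ∎

We can now prove the existence theorem.

**Theorem 1.** *Let $f$ be of type $\kappa$, where $\|\kappa\|_2<\infty$. Then*

$$c(f)\le\|\kappa\|_2.$$

*In particular, $f$ is a difference of two locally Lipschitz functions that are tangentially convex on $\mathbb R^n$.*

*Proof.* Fix $\varepsilon>0$. Choose $0=k_0<k_1<\cdots$ with $\sum_{i>k_m}\kappa_i^2\le4^{-m}\varepsilon^2$ for $m\ge1$. For each $m\ge0$, apply Proposition 1 to the strata $P_i$ with $k_m<i\le k_{m+1}$. Use $U=\mathbb R^n$, $\varphi=0$, and tolerance and error function both equal to $2^{-m}\varepsilon$. Call the result $u_m$.

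The series $u=\sum u_m$ converges uniformly, and $\sum\operatorname{Lip}u_m\le\|\kappa\|_2+3\varepsilon$. By (F3), $u'(x;\cdot)$ is the sum of the sublinear functions $u_m'(x;\cdot)$. If $x\in\bigcup P_i$, one summand controls $f'(x;\cdot)$, and hence so does the sum. At any other point $f'(x;\cdot)$ is linear, so every sublinear function controls it. ∎

The example closing this section shows that condition (2) cannot be omitted, even when all kinks lie on one segment.

**Example 1.** In polar coordinates let $\phi_j=r\cos(j\theta)/(j^2-1)$ for $j\ge2$. This function is smooth off the origin and $(2/j)$-Lipschitz. Take distinct points $x_1,x_2,\dots$ dense in $[0,1]\times\{0\}$, and put

$$f(x):=\sum_{l\ge1}\phi_{2^l}(x-x_l).$$

By (F3), $f$ is differentiable off these points, and $f'(x_l;\cdot)-\phi_{2^l}$ is linear.

A continuous function $q=r\,a(\theta)$ is sublinear if and only if $a''+a\ge0$ as a distribution. Hence $q$ controls $\phi_j$ exactly when $a''+a\ge|\cos j\theta|$. Taking $a=1$ gives $\kappa_f\le1$. On the other hand, every such control satisfies

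$$q(1,0)+q(-1,0)=\int_0^\pi\sin\theta\,(a''+a)(d\theta)\ge\int_0^\pi\sin^2\theta\cos^2j\theta\,d\theta=\frac\pi4.$$

If $u$ controlled $f$ everywhere, (F4) applied to $u(\cdot,0)$ would give a countable $G_\delta$ set dense in $[0,1]$. This contradicts Baire's theorem, so $f$ is not DTC on $\mathbb R^2$.

## 4 Lower Bounds

Example 1 relies on increasingly complicated directional derivatives. This section shows that folds suffice to match the bound in Theorem 1. We let segments of each generation accumulate on the segments of the previous one. A control must then gain $\kappa_i^2$ in squared slope at generation $i$, while a suitable choice of signs keeps the slope of $f$ bounded. A similar gain per generation underlies the distortion bound for diamond graphs in [11].

**Proposition 2.** *Let $\kappa_1,\dots,\kappa_k>0$, put $K=\max\kappa_i$, and let $D\subseteq\mathbb R^2$ be an open disc. There are a $2K$-Lipschitz function $f$ vanishing outside $D$ and strata $P_1,\dots,P_k$ of $f$ with the following properties.*

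*(a) The union $F$ of the strata is a compact null subset of $D$. The function $f$ is smooth off $F$ and has a fold of size at most $\kappa_i$ at each point of $P_i$.*

*(b) Every Lipschitz function $u$ on $D$ that controls $f$ at each point of $F$ satisfies $\operatorname{Lip}u\ge(\kappa_1^2+\dots+\kappa_k^2)^{1/2}$.*

*Proof.* Put $s_0=0$ and

$$s_i=(\kappa_1^2+\dots+\kappa_i^2)^{1/2},\qquad\alpha_i=s_{i-1}/s_i,\qquad\beta_i=\kappa_i/s_i.$$

Starting from $\sigma_0=0$, choose $c_i\in\{\kappa_i,-\kappa_i\}$ with $c_i\sigma_{i-1}\le0$, and put $\sigma_i=\alpha_i\sigma_{i-1}+\beta_ic_i$. Then $\alpha_i^2+\beta_i^2=1$, and $|\sigma_i|\le K$ by induction.

*Step 1: construction.* We construct families $\mathcal I_i$ of closed segments and functions $f_i$. Each segment $I$ has a unit direction $\tau_I$, a unit normal $\nu_I$ and a closed middle third $J_I$. Write $P_i=\bigcup\mathcal I_i$ and $F_i=P_1\cup\dots\cup P_i$. Start with $f_0=0$, $F_0=\emptyset$, and $\mathcal I_1$ consisting of one segment in $D$. Before stage $i$, the following conditions hold.

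- **(H1)** The set $F_{i-1}\subseteq D$ is compact. The function $f_{i-1}$ is $2K$-Lipschitz, is smooth off $F_{i-1}$ and vanishes outside $D$.
- **(H2)** The segments of $\mathcal I_i$ are pairwise disjoint, lie in $D\setminus F_{i-1}$, and form a locally finite family in $\mathbb R^2\setminus F_{i-1}$.
- **(H3)** Near each $I\in\mathcal I_i$, the function $f_{i-1}$ is affine, with gradient of norm at most $\sqrt2K$ and slope $\sigma_{i-1}$ in the direction $\tau_I$.

By (H2), $F_i$ is compact and $P_i=F_i\setminus F_{i-1}$ is locally closed. Choose pairwise disjoint open neighbourhoods $U_I\subseteq D\setminus F_{i-1}$ of the segments $I\in\mathcal I_i$. Take them so thin that they are still locally finite off $F_{i-1}$ and that $f_{i-1}$ is affine on each of them.

Fix $I$. Use coordinates $(t,y)$ along $(\tau_I,\nu_I)$, with $I\subseteq\{y=0\}$. On $U_I$ we have $f_{i-1}=\text{const}+\sigma_{i-1}t+by$. Let $\rho(t)\in[0,1]$ be smooth, equal to $1$ near $J_I$ and supported in the relative interior of $I$. For an $(r,\delta)$-cutoff $\chi$, put

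$$\zeta_I(t,y):=\rho(t)\chi(|y|)\big(c_i|y|-by\big).$$

Off the axis, the gradient of $f_{i-1}+\zeta_I$ on $U_I$ is a convex combination of $(\sigma_{i-1},b)$ and $(\sigma_{i-1},c_i\operatorname{sign}y)$, plus an error of norm at most $3K(r\max|\rho'|+\delta)$. For small $r$ and $\delta$, depending on $I$, this gradient has norm at most $2K$, the support of $\zeta_I$ lies in $U_I$, and $|\zeta_I|\le d_{F_{i-1}}^2$. Put $f_i=f_{i-1}+\sum_I\zeta_I$. By (F2), (H1) holds at the next stage.

Near $J_I$ we now have $f_i=\text{const}+\sigma_{i-1}t+c_i|y|$. Define the unit vectors

$$\tau_I^\pm:=\alpha_i\tau_I\pm\beta_i\nu_I.$$

If $i<k$, choose finite $2^{-m}$-dense sets $Z_m\subseteq J_I$. The *children* of $I$ are the segments

$$\{z+s\tau_I^\pm\mid4\le2^ms\le7\},\qquad z\in Z_m,\quad m\ge m_I,$$

with directions $\tau_I^\pm$. Here $m_I$ is so large that they lie in an open subset of $U_I$ on which the preceding formula for $f_i$ holds. They are pairwise disjoint, avoid the axis and accumulate only on $J_I$. The slope of $f_i$ along each of them is $\alpha_i\sigma_{i-1}+\beta_ic_i=\sigma_i$. Thus the family $\mathcal I_{i+1}$ of all children satisfies (H2) and (H3).

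Put $f=f_k$ and $F=F_k$. The set $F$ is a countable union of segments. Near $I\in\mathcal I_i$, the function $f_i$ is the sum of a smooth function and $c_i\rho(t)|y|$. Moreover, $|f-f_i|\le k\,d_{F_i}^2$. It follows that $P_i$ is a stratum of $f$ and that (a) holds. On $J_I$, the fold has normal $\nu_I$ and size exactly $\kappa_i$.

*Step 2: proof of (b).* Call $(I,x)$ a *regular pair of level $i$* if $I\in\mathcal I_i$, $x\in J_I$ and $u'(x;-\tau_I)=-u'(x;\tau_I)$. Since $u$ is Lipschitz, this holds for almost every $x\in J_I$ with respect to length. Taking suprema over the regular pairs of level $i$, put

$$\lambda_i:=\sup u'(x;\tau_I),\qquad\mu_i:=\sup\max\{u'(x;\tau_I^+),u'(x;\tau_I^-)\}.$$

Fix such a pair and let $q=u'(x;\cdot)$. The sublinear function $q$ is linear on $\mathbb R\tau_I$, so

$$q(d+t\tau_I)=q(d)+tq(\tau_I)\qquad(d\in\mathbb R^2,\ t\in\mathbb R).\tag{9}$$

By (1), $q(\nu_I)+q(-\nu_I)\ge2\kappa_i$. Together with (9), this gives

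$$\mu_i\ge\alpha_i\lambda_i+\beta_i\kappa_i.\tag{10}$$

Suppose that $i<k$. Choose $z_m\in Z_m$ with $\|z_m-x\|\le2^{-m}$. For either sign, the points

$$a_m=z_m+5\cdot2^{-m}\tau_I^\pm,\qquad b_m=z_m+6\cdot2^{-m}\tau_I^\pm$$

are the ends of the middle third of a child of $I$. Integration along this middle third gives $u(b_m)-u(a_m)\le2^{-m}\lambda_{i+1}$. Since $z_m-x$ is parallel to $\tau_I$, (9) also gives

$$u(b_m)-u(a_m)=q(b_m-x)-q(a_m-x)+o(2^{-m})=2^{-m}q(\tau_I^\pm)+o(2^{-m}).$$

Hence $\lambda_{i+1}\ge\mu_i$.

As $\alpha_1=0$, (10) yields $\mu_1\ge s_1$. Inductively,

$$\mu_i\ge\alpha_is_{i-1}+\beta_i\kappa_i=s_i.$$

Finally, $\operatorname{Lip}u\ge\mu_k\ge s_k$. ∎

To exclude components that are not Lipschitz, we need a category argument of the kind familiar for separately continuous functions.

**Lemma 5.** *If a real function $u$ has finite directional derivatives at every point of a nonempty open set $\Omega\subseteq\mathbb R^2$, then it is Lipschitz on some open square in $\Omega$.*

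*Proof.* Let $E_m$ consist of the points $x\in\Omega$ such that $|u(z)-u(x)|\le m\|z-x\|$ whenever $z\in\Omega$ lies on the horizontal or vertical line through $x$ and $\|z-x\|\le1/m$. These sets cover $\Omega$. By Baire's theorem, some $E_m$ is dense in an open square $Q\subseteq\Omega$ with sides parallel to the axes and shorter than $1/m$.

For $x,x'\in E_m\cap Q$, comparison through the point $(x_1',x_2)$ gives $|u(x)-u(x')|\le2m\|x-x'\|$. If $z\in Q$ and $x^l\to z$ with $x^l\in E_m\cap Q$, then

$$|u(x^l)-u(z)|\le m|x_2^l-z_2|+|u(x_1^l,z_2)-u(z)|\to0,$$

because $u$ is continuous along lines. The Lipschitz estimate therefore extends to all of $Q$. ∎

The next theorem shows that neither the constant nor the summability condition in Theorem 1 can be improved.

**Theorem 2.** *Let $n\ge2$ and let $\kappa$ be a sequence of positive numbers.*

*(i) If $\|\kappa\|_2<\infty$, then $\sup\{c(f)\mid f\text{ is of type }\kappa\}=\|\kappa\|_2$.*

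*(ii) If $\|\kappa\|_2=\infty$, there is a Lipschitz function of type $\kappa$ on $\mathbb R^n$ that has a fold at every point and is not DTC on any nonempty open set.*

*Proof.* It suffices to construct the examples for $n=2$. In higher dimensions, use $f(x_1,x_2)$ with strata $P_i\times\mathbb R^{n-2}$, and restrict a control to a plane parallel to $\mathbb R^2\times\{0\}$.

Assertion (i) follows from Theorem 1 and Proposition 2 by letting $k\to\infty$.

For (ii), note that $\sum_i\min\{\kappa_i,t\}^2=\infty$ for every $t>0$. We can therefore divide the indices into consecutive finite blocks $A_1,A_2,\dots$ with

$$\sum_{i\in A_m}\min\{\kappa_i,2^{-m}\}^2\ge m^2.$$

Let $(B_m)$ enumerate the open discs with rational centre and rational radius at most $1$. Inductively, apply Proposition 2 to the numbers $\min\{\kappa_i,2^{-m}\}$, $i\in A_m$, in a disc

$$D_m\subseteq B_m\setminus\big(F^{(1)}\cup\dots\cup F^{(m-1)}\big).$$

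Call the resulting function $f^{(m)}$ and the resulting compact null set $F^{(m)}$. The disc $D_m$ exists because the earlier sets are compact and null.

Since $\operatorname{Lip}f^{(m)}\le2^{1-m}$, the series $f=\sum f^{(m)}$ defines a Lipschitz function. The sets $F^{(m)}$ are pairwise disjoint. Near a point of $F^{(m)}$, the function $f-f^{(m)}$ is therefore the sum of a smooth function and a function with arbitrarily small Lipschitz constant. So it is strictly differentiable at that point. Likewise, $f$ is differentiable off $\bigcup F^{(m)}$. Hence the strata from Proposition 2 remain strata of $f$, with the same fold sizes. Thus $f$ is of type $\kappa$ and has a fold at every point.

Suppose that $f=g-h$ with $g,h$ tangentially convex on a nonempty open set. By Lemma 5, $u=g+h$ is Lipschitz on an open square $Q$ in this set. The square contains $B_m$ for infinitely many $m$. For each such $m$, the function $u$ controls $f^{(m)}$ on $F^{(m)}$, because $f-f^{(m)}$ is differentiable there. Proposition 2(b) gives $\operatorname{Lip}(u|_Q)\ge m$ for infinitely many $m$, a contradiction. ∎

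## 5 Decompositions for Two Classes of Objective Functions

For two classes of functions, the cost is bounded in terms of $\sup\kappa_f$ alone. We first consider arbitrary functions of one variable and then the worst-case objective in (RP).

### 5.1 Objective Functions of One Variable

On the line every directional derivative is a fold, and

$$\kappa_f(x)=\tfrac12|f'(x;1)+f'(x;-1)|.$$

At a kink there is no tangential slope to preserve. The following theorem shows that nothing accumulates.

**Theorem 3.** *Let $f:\mathbb R\to\mathbb R$ be locally Lipschitz and directionally differentiable. Then $c(f)=\sup\kappa_f$. Moreover, $f$ is a difference of two locally Lipschitz functions that are tangentially convex on $\mathbb R$.*

*Proof.* Fix $\varepsilon>0$. We first show that, for every countable $G_\delta$ set $A=\{x_1,x_2,\dots\}$, there is a $(1+\varepsilon)$-Lipschitz tangentially convex function $w$ with $w'(x;d)=|d|$ for all $x\in A$.

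Write $A=\bigcap G_j$ with decreasing open sets $G_j$. Choose open intervals $I_j$ of length at most $1$ with

$$x_j\in I_j\subseteq G_j\setminus\{x_1,\dots,x_{j-1}\}.$$

Every real number belongs to only finitely many $I_j$. Put $w_0=0$ and

$$w_j(z):=w_{j-1}(z)+\chi_j(|z-x_j|)\big(w_{j-1}(x_j)+|z-x_j|-w_{j-1}(z)\big),$$

where $\chi_j$ is an $(r_j,\delta_j)$-cutoff. Then

$$\operatorname{Lip}w_j\le\max\{1,\operatorname{Lip}w_{j-1}\}+(1+\operatorname{Lip}w_{j-1})\delta_j.$$

For small $r_j$ and $\delta_j$, we have $\operatorname{Lip}w_j<1+\varepsilon$, the modification is compactly supported in $I_j$, and $|w_j-w_{j-1}|\le2^{-j}d_{\mathbb R\setminus I_j}^2$. The function $w_j$ is smooth off $x_1,\dots,x_j$ and has directional derivative $|d|$ at these points.

Let $w=\lim w_j$, stopping after finitely many steps if $A$ is finite. For fixed $x$ and all large $j$, we have $|w(z)-w_j(z)|\le|z-x|^2$ for every $z$. Thus $w'(x;\cdot)=w_j'(x;\cdot)$, and $w$ has the required properties.

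Now suppose that $K=\sup\kappa_f$ is finite and positive, since the equality is immediate otherwise. By (F4), the construction applies to $A_m=\{\kappa_f\ge2^{-m}K\}$ for $m\ge1$. Normalize the resulting functions by $w^{(m)}(0)=0$, and put

$$u:=\sum_{m\ge1}2^{-m}K\,w^{(m)}.$$

Then $u$ is tangentially convex and $\operatorname{Lip}u\le(1+\varepsilon)K$. If $\kappa_f(x)>0$, let $m$ be the least index with $x\in A_m$. By (F3),

$$\tfrac12\big(u'(x;1)+u'(x;-1)\big)\ge\sum_{l\ge m}2^{-l}K=2^{1-m}K\ge\kappa_f(x).$$

So $u$ controls $f$ everywhere, and $c(f)=K$.

For the last assertion, restrict $f$ to a compact interval and extend it by constants. The first part gives a Lipschitz control of $f$ on the interior of the interval. Combine such controls by a locally finite smooth partition of unity. At each point, the resulting directional derivative is a convex combination of controls plus a linear function, so it is again a control. ∎

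### 5.2 Objective Functions with Semialgebraic Data under Uncertainty

Suppose that $V$, $g$ and $h$ in (RP) are semialgebraic, that $\psi$ is finite, and that $g,h$ are locally Lipschitz in $x$, uniformly in $v$. Then $\psi$ is locally Lipschitz, and it is semialgebraic by the Tarski–Seidenberg theorem. Its directional derivatives exist by the monotonicity theorem [4, Chapter 3]. The bound below depends neither on the dimension of $V$ nor on the number and degrees of the defining polynomials.

**Theorem 4.** *Every locally Lipschitz semialgebraic function $\psi:\mathbb R^n\to\mathbb R$ satisfies*

$$\sup\kappa_\psi\le c(\psi)\le\sqrt n\,\sup\kappa_\psi.$$

*Proof.* We first show that, in every nonempty closed set $F$, the points at which $\psi$ is strict along $F$ are dense. Put $Q_t(y,d)=(\psi(y+td)-\psi(y))/t$ and

$$A_{l,m}:=\{y\in F\mid|Q_s(y,d)-Q_t(y,d)|\le1/l\ \text{ for all }d\in\mathbb B,\ 0<s,t\le1/m\}.$$

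For fixed $l$, these closed sets cover $F$. By Baire's theorem, there is a dense set of points $x\in F$ that lie, for each $l$, in the relative interior of some $A_{l,m}$. For such $x$, for $y\in F$ near $x$, and for $t\le1/m$ and $d\in\mathbb B$,

$$|Q_t(y,d)-\psi'(x;d)|\le2/l+|Q_{1/m}(y,d)-Q_{1/m}(x,d)|.$$

This proves strictness at $x$.

Put $F_0=\mathbb R^n$. Let $F_{i+1}$ be the closure of the set of points of $F_i$ at which $\psi$ is not strict along $F_i$. All these sets are semialgebraic. A semialgebraic subset with empty relative interior in a nonempty semialgebraic set has closure of smaller dimension [4, Chapter 4, §1]. Hence $F_{n+1}=\emptyset$.

The sets $P_i=F_i\setminus F_{i+1}$, $0\le i\le n$, are therefore strata covering $\mathbb R^n$. Since $P_0$ is open, Lemma 1(iii) shows that $\psi$ is differentiable on $P_0$. Theorem 1, applied to $P_1,\dots,P_n$, gives the upper bound. The lower bound holds for every function. ∎

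No comparable bound holds for convex components. If a piecewise affine function on the line has slopes $\pm1$ and $m$ corners, its kink sizes are at most $1$, but every DC decomposition has $\operatorname{Lip}(g+h)\ge m$.

The final example shows that the factor $\sqrt n$ is attained in every dimension.

**Example 2.** Let $r_i(x)=\|(x_i,\dots,x_n)\|$ and, with $0/0:=0$, put

$$\psi(x):=r_1(x)+\sum_{i=2}^n\frac{r_i(x)\,x_{i-1}^2}{r_i(x)+x_{i-1}^2}.$$

This function is semialgebraic and locally Lipschitz. For $i\ge2$, the $i$th term lies between $0$ and $x_{i-1}^2$. It is differentiable except on the set $\{r_i=0,\ x_{i-1}\ne0\}$, where its directional derivative is $r_i(d)$. These sets are pairwise disjoint and avoid the origin, which is the only kink of $r_1$. Hence $\kappa_\psi\le1$.

Let $u$ be a Lipschitz control of $\psi$. Denote by $\ell_i$ its Lipschitz constant on $X_i=\mathbb R^i\times\{0\}$, with $\ell_0=0$. At almost every $x\in X_{i-1}$, the restriction of $u$ to $X_{i-1}$ has a gradient $\xi\in X_{i-1}$; for $i=1$, take $x=\xi=0$. The sublinear function $q=u'(x;\cdot)$ is then linear on $X_{i-1}$. By (1), for almost every such $x$ we have $q(e)\ge1$, where $e$ is the $i$th coordinate vector or its negative. Therefore

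$$\|\xi\|^2+1\le q(\xi+e)\le\ell_i\,(\|\xi\|^2+1)^{1/2}.$$

Taking the essential supremum over $x$ gives $\ell_i^2\ge\ell_{i-1}^2+1$. Thus $\operatorname{Lip}u\ge\sqrt n$, and Theorem 4 yields $c(\psi)=\sqrt n$.

## 6 Conclusion

For locally Lipschitz functions, the pointwise and global DTC properties coincide exactly in dimension one. In every higher dimension, all functions of a given positive type $\kappa$ are DTC on $\mathbb R^n$ if and only if $\sum\kappa_i^2<\infty$, and the supremum of their costs is then $\|\kappa\|_2$. Assuming a global DTC representation is therefore a real restriction on a quasidifferentiable objective, even when every directional derivative is the maximum or minimum of two linear functions.

The criterion is exact as a condition on the sequence $\kappa$, but it is not necessary for an individual function, as Theorem 3 illustrates. A necessary and sufficient condition for a single function of several variables is not obtained here.
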